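# Counting Collisions: A Simpler Proof of the BitShred Jaccard Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The BitShred theorem of Jang, Brumley and Venkataraman states that the Jaccard index of two hashed bitvectors is close to that of the underlying $N$-element sets, provided that the vector length satisfies $m\gg N$. We give a short proof, for fully random hashing, that cites no concentration theorem. The main idea is to bound the number of set bits deterministically. This keeps the original exponents and removes one error term from each inequality.

We also make "$m\gg N$" precise. With $k$ hash functions, the lower bound holds whenever $m\ge 2kN$. The upper bound is false if only a large fixed ratio $m/N$ is assumed. We prove it when its denominator is positive and $m$ meets an explicit condition depending on the tolerance. Among lengths $m\ge 2kN$, that condition is necessary, up to an absolute constant, for confidence $1/2$.

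**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Probabilistic algorithms

**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

Large-scale malware triage compares millions of pairs of feature sets. BitShred [5] makes each comparison cheap by replacing a set with a *fingerprint*: an $m$-bit vector in which every feature sets the bits selected by $k$ hash functions.

Let $g_a,g_b$ be sets of size $N\ge1$ with $c$ common elements, and let $f_a,f_b$ be their fingerprints. With $S(\cdot)$ counting set bits, put

$$J=\frac{c}{2N-c},\qquad Y=\frac{S(f_a\wedge f_b)}{S(f_a\vee f_b)},\qquad q=1-2\Big(1-\frac1m\Big)^{kN}+\Big(1-\frac1m\Big)^{k(2N-c)}.$$

Theorem 1 of [5] asserts that, for $m\gg N$ and $\epsilon,\epsilon_2\in(0,1)$,

$$\Pr\Big[Y\le \frac{c(1+\epsilon_2)}{2N-c-m\epsilon}\Big]\ge 1-e^{-mq\epsilon_2^2/3}-2e^{-2\epsilon^2m^2/(Nk)},\tag{1}$$

$$\Pr\Big[Y\ge \frac{c(1-\epsilon_2)}{2N-c+m\epsilon}\Big]\ge 1-e^{-mq\epsilon_2^2/2}-2e^{-2\epsilon^2m^2/(Nk)}.\tag{2}$$

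The published argument treats the denominator of $Y$ with one concentration theorem, and the numerator with negative dependence and Chernoff–Hoeffding bounds. It then assumes $m\gg 2kN$ and replaces both means by first-order approximations, without bounding the discarded terms.

**Contributions.** For fully random hashing, we prove (2) whenever $m\ge 2kN$. We prove (1) whenever its denominator is positive and $m$ satisfies the length condition of Theorem 1. The proof of (1) is one union bound, and the proof of (2) is one exponential moment. In both cases the last error term turns out to be unnecessary. Separately, we show that (1) needs such a length condition.

## 2. THE CORE IDEA AND THE RELATION TO PREVIOUS APPROACHES

View each evaluation of a hash function on a feature as a ball thrown onto the $m$ bits. The ball is *shared* if its feature lies in both sets, and *private* otherwise.

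### 2.1 A Deterministic Denominator

Both tails follow from upper bounds on the number of set bits that hold for every outcome.

- **Upper tail.** There are no more set bits than balls. Hence $Y$ can exceed $J$ only if private balls land on occupied bits, and we count those collisions.
- **Lower tail.** There are no more set bits than private balls plus bits holding only shared balls. Hence a small $Y$ forces a single monotone sum over the bits to be small.

We therefore never need the mean or the concentration of the denominator, and we never combine separate estimates into a ratio.

### 2.2 Related Approaches

**Collision counting.** Kulkarni and Pratap [6, Lemma 14] control a parity-based sketch by a union bound over collisions, with length at least quadratic in the set size. That sketch is applied to the Jaccard index in [9]. Our upper tail uses the same kind of union bound, restricted to private balls.

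**Negative dependence.** For the lower tail, we compare an exponential moment with its value for independent bits. The comparison is a known consequence of negative association; see Dubhashi and Ranjan [4]. We prove it directly, by the standard method of replacing one variable at a time. The quadratic estimate that follows is the usual one for nonnegative summands, as in Maurer [7].

### 2.3 Hashing Model

Throughout, all hash values are independent and uniform on the $m$ bits. The appendix of [5] speaks of $k$-wise independence, but its calculations, including the formula for $q$, use this fully random model.

## 3. OVERVIEW OF THE RESULT

For an additive tolerance $\Delta\ge0$, define

$$M(\Delta)=\frac{k(N-c)}{\max\{\Delta,\ 1/(kN)\}}.$$

**Theorem 1.** *Assume fully random hashing, and let $\epsilon_2\in(0,1)$.*

*(a) If $\Delta\ge\epsilon_2J$ and $m\ge 32M(\Delta)$, then*
$$\Pr[Y>J+\Delta]\le e^{-mq\epsilon_2^2/3}.$$

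*(b) If $m\ge 2kN$, then*
$$\Pr[Y<(1-\epsilon_2)J]\le e^{-mq\epsilon_2^2/2}.$$

The complete proof is in Appendix A.

Part (b) implies (2), whose threshold is at most $(1-\epsilon_2)J$. For (1), suppose that $m\epsilon<2N-c$. The tolerance in (1) is

$$\Delta_1=\frac{c(1+\epsilon_2)}{2N-c-m\epsilon}-J\ \ge\ \epsilon_2J,$$

so part (a) gives (1) whenever $m\ge32M(\Delta_1)$. Either of the following simpler conditions is enough:

- $c>0$ and $m\ge 32kN/(\epsilon_2J)$. This is linear in $N$ for fixed $k$, similarity and accuracy.
- $m\ge 32k^2N^2$. This does not depend on $c$, $\epsilon$ or $\epsilon_2$.

## 4. EVALUATION OF THE HYPOTHESES

This section explains the two conditions attached to (1). The proof of Theorem 1 does not use it.

**Positive denominator.** If $c>0$ and $m\epsilon>2N-c$, the event in (1) is empty. Yet as $m\to\infty$ with the other parameters fixed, the right side tends to $1-e^{-kc\epsilon_2^2/3}>0$. So (1) must be read with a positive denominator.

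**Fingerprint length.** Collisions bias $Y$ upward, and the tolerance must cover that bias.

**Theorem 2.** *Assume fully random hashing. If $c<N$, $\Delta\ge0$ and $m\ge2kN$, then*
$$\Pr[Y\le J+\Delta]\le \frac{224\,m}{M(\Delta)}.$$

The proof is in Appendix B. Thus, for $m\ge2kN$, any guarantee of confidence at least $1/2$ requires $m\ge M(\Delta)/448$, while Theorem 1 asks for $m\ge32M(\Delta)$. We have not optimized the constants. When $c=N$, we have $M(\Delta)=0$ and the condition is vacuous.

In particular, no fixed ratio $m/N$ makes (1) true for all parameters. Fix an integer $C\ge2$, and for even $N$ take

$$k=1,\qquad c=N/2,\qquad m=CN,\qquad \epsilon_2=N^{-1/3},\qquad m\epsilon=N^{2/3}.$$

Here $mq=\Theta(N)$, so the right side of (1) tends to $1$. But $M(\Delta_1)=\Theta(N^{4/3})$, so the left side tends to $0$. The terms discarded from the means in [5] account for the discrepancy.

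## 5. RELATED WORK

The closest work is [5], and we know of no other proof of (1) and (2). Pratap, Bera and Revanuru [8] study the same fingerprint with $k=1$, and analyze a corrected intersection estimator by martingale concentration. Clarkson, Ubaru and Yang [3] estimate intersections of Bloom filters using a Bernstein-type form of McDiarmid's inequality. Those results concern estimators other than $Y$.

The upward bias itself is known. Swamidass and Baldi [10] correct for it in chemical fingerprints, and Tripp [11, Proposition B.5] quantifies it for folded count vectors. Folding counts never lowers the similarity. Folding bits can, which is why the lower tail needs its own argument here.

## 6. CONCLUSION

Under explicit length conditions, both BitShred inequalities follow from deterministic bounds on the number of set bits and one elementary tail estimate each. The lower bound needs only $m\ge 2kN$. The upper bound needs the fingerprint to be long enough for the tolerance to cover the collision bias.

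## APPENDIX

## A. PROOF OF THEOREM 1

There are $s=kc$ shared balls and $p=2k(N-c)$ private balls. Put $n=s+p\le2kN$, so that $J=s/n$. Let $U$ count the occupied bits, and let $I$ count the *common* bits, those set in both fingerprints. Then $Y=I/U$. By inclusion–exclusion, each bit is common with probability $q$, so $E[I]=mq$.

**Part (a).** Throw the shared balls first, and then the private balls one at a time. Let $D$ count the private balls that *collide*, that is, land on an occupied bit.

After the shared balls, $U-I=0$. A private ball raises $U-I$ by one if it does not collide, and lowers it by at most one if it does. Since $U\le n$,

$$Y=1-\frac{U-I}{U}\le 1-\frac{p-2D}{n}=J+\frac{2D}{n}.$$

So $Y>J+\Delta$ forces $D\ge j$, where $j=\lfloor n\Delta/2\rfloor+1$. With $\lambda=pn/m$, the length condition gives

$$j\ge\frac n2\max\Big\{\Delta,\frac1{kN}\Big\}\ge\frac n2\cdot\frac{16p}{m}=8\lambda.$$

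Whatever the earlier throws, a ball collides with probability at most $n/m$. A union bound over sets of $j$ private balls, together with $e^2<8$, yields

$$\Pr[D\ge j]\le\binom pj\Big(\frac nm\Big)^j\le\Big(\frac{e\lambda}{j}\Big)^j\le e^{-j}.$$

Finally, $I\le s+D$ gives $mq\le s+\lambda$. Hence $mq\epsilon_2^2\le\epsilon_2s+\lambda\le n\Delta+\lambda\le3j$, which proves (a).

**Part (b).** Write $\delta=\epsilon_2$ and $\theta=(1-\delta)J$. Let $R$ count the occupied bits that hold only shared balls. Since $U\le p+R$, the event $Y<\theta$ forces

$$F:=I-\theta R<\theta p.$$

We have $F=\sum_zF_z$, where bit $z$ contributes $0$ if it is not common, $1-\theta$ if it is counted by $R$, and $1$ otherwise. Adding a ball to $z$ never decreases $F_z$, and $E[F_z^2]\le q$.

*The mean.* Let $\sigma\le mq$ be the expected number of bits hit by shared balls, and let $\beta$ be the probability that a given bit is hit by a private ball. Then $E[R]=\sigma(1-\beta)$. By two terms of inclusion–exclusion, $x$ balls hit a given bit with probability at least $\frac xm(1-\frac x{2m})$. As $s+p\le m$, this gives

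$$s-\sigma\le\frac{s^2}{2m},\qquad \sigma\beta\ge\frac{sp}{m}\Big(1-\frac{s+p}{2m}\Big)\ge\frac{sp}{2m}.$$

Thus $p(s-\sigma)\le s\sigma\beta$, which rearranges to $J(p+E[R])\le\sigma$. It follows that

$$E[F]-\theta p=mq-\theta(p+E[R])\ge\delta mq.\tag{3}$$

*The tail.* Replace the balls, one at a time, by *scattered* balls, each of which puts a copy of itself on every bit independently with probability $1/m$. No replacement decreases $E[e^{-\delta F}]$. To see this, fix all the other balls, scattered or not. Adding the remaining ball to bit $z$ multiplies $e^{-\delta F_z}$ by $1-y_z$ for some $y_z\in[0,1]$. The expected multipliers of $e^{-\delta F}$ before and after the replacement are the two sides of

$$1-\sum_z\frac{y_z}m\ \le\ \prod_z\Big(1-\frac{y_z}m\Big).$$

Once every ball is scattered, the $F_z$ are independent and each has its original distribution. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get

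$$E[e^{-\delta F}]\le\prod_z\Big(1-\delta E[F_z]+\frac{\delta^2q}2\Big)\le e^{-\delta E[F]+\delta^2mq/2}.$$

Markov's inequality and (3) now give

$$\Pr[F<\theta p]\le e^{-\delta(E[F]-\theta p)+\delta^2mq/2}\le e^{-\delta^2mq/2}.\qquad\blacksquare$$

For a numerical example, take $k=1$, $N=60{,}000$, $c=40{,}000$, $m=1000N$ and $\epsilon_2=0.025$. Then $J=1/2$, both length conditions hold with $\Delta=\epsilon_2J$, and $mq\epsilon_2^2>24.9$. So $Y\in[0.4875,\,0.5125]$ with probability above $99.9\%$.

## B. PROOF OF THEOREM 2

Keep the notation $s,p,n,I,U$ of Appendix A. Put $a=p/2\ge1$, $K=kN$, $w=aK/m$ and $Z=I-JU$. We bound the mean and variance of $Z$, and apply Chebyshev's inequality.

*The mean.* Given that a bit holds exactly $\ell\ge1$ balls, they form a uniform $\ell$-subset of all the balls. This subset contains a shared ball with probability at least $J$, by the symmetry underlying MinHash [2]. So every load $\ell$ contributes a nonnegative amount to $E[Z]$.

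For $\ell=2$, the bit is common unless both balls are private to the same set. Its conditional expected contribution is therefore

$$1-\frac{2a(a-1)}{n(n-1)}-J=\frac{aK}{\binom n2}.$$

Keeping only this load and using $2\le n\le m$, we obtain

$$E[Z]\ge m\cdot\binom n2\frac1{m^2}\Big(1-\frac1m\Big)^{n-2}\cdot\frac{aK}{\binom n2}\ge\frac we>\frac w3.$$

*The variance.* We use the Efron–Stein inequality [1, Theorem 3.1] in the following form. If $Z$ is a bounded function of independent variables, and each $Z_i$ is a bounded function of all but the $i$th, then $\operatorname{Var}Z\le\sum_iE[(Z-Z_i)^2]$.

Let $Z_i$ be the value of $Z$ without ball $i$, plus the change that this ball would cause on an empty bit. That change is $-J$ for a private ball and $1-J$ for a shared ball.

- For a private ball, $Z-Z_i$ equals $J$ if its bit is already set in its own fingerprint, $1+J$ if the bit is set only in the other, and $0$ otherwise. Each of the first two cases has probability at most $K/m$. So $E[(Z-Z_i)^2]\le5K/m$.
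- For a shared ball, $Z-Z_i$ equals $J$ if its bit is already set in exactly one fingerprint, $-p/n$ if it is set in both, and $0$ otherwise. The first two cases have probabilities at most $p/m$ and $n/m$. So $E[(Z-Z_i)^2]\le2p/m$.

Summing gives $\operatorname{Var}Z\le 5pK/m+2sp/m\le14w$.

*The conclusion.* Write $M=M(\Delta)$. We may assume $m\le M/24$, since otherwise the claimed bound exceeds $1$. The definition of $M$ gives $\Delta\le a/M$ and $w\ge M/m$. If $Y\le J+\Delta$, then

$$Z=(Y-J)U\le2K\Delta\le\frac{2wm}{M}\le\frac w{12},$$

so $Z$ lies at least $w/4$ below its mean. By Chebyshev's inequality,

$$\Pr[Y\le J+\Delta]\le\frac{14w}{(w/4)^2}=\frac{224}{w}\le\frac{224\,m}{M}.\qquad\blacksquare$$
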